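\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\underline L}
\newcommand{\ub}{\bar L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{A Sharp Error Floor for Model Function Based\\ Bregman Minimization with the Entropy Kernel}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
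The MAP property of Mukkamala, Fadili and Ochs extends relative smoothness to nonsmooth problems. It confines the difference between an objective and its model to the interval $[-\lb D_h,\ub D_h]$, where $D_h$ is a Bregman distance. Relative smoothness yields a dimension-free convergence rate for convex objectives. We show that the MAP property does not, however small $\lb>0$ is. Consider convex objectives and convex models on the probability simplex in $\R^N$, with the entropy kernel. We prove that the best worst-case error of a randomized method with $T$ model queries, divided by the Bregman radius $\log N$, tends to $\lb/(1-(1+\lb/\ub)^{-T})$ as $N\to\infty$. This value always exceeds $\lb$, and the Model BPG algorithm attains it. The lower bound holds for relatively strongly convex objectives with prox-linear models. For large $N$, reaching a fixed fraction of the floor $\lb\log N$ takes $\Omega(\log N/\log\log N)$ queries, and $O(\log N)$ queries suffice. For a class of span methods with a prescribed starting point, the same constant is sharp in dimension $T+2$. Finally, we give linear programs in three variables, with convex models, on which Model BPG converges to a non-optimal vertex whose error is arbitrarily close to the floor in relative terms.
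\end{abstract}

\section{Introduction}

We study the complexity of the problem
\[
(\mathcal P)\qquad \min_{x\in\Delta} f(x),
\]
where $\Delta$ is the probability simplex in $\R^N$ and $f$ is convex and possibly nonsmooth. The objective is accessed through approximations whose quality is measured by a Bregman distance $D_h$.

The basic approximation is the linearization. A convex function $f$ is smooth relative to a kernel $h$, or $L$-smad, if
\begin{equation}\label{eq:smad}
0\le f(x)-f(y)-\scal{\nabla f(y)}{x-y}\le \ub D_h(x,y).
\end{equation}
Under \eqref{eq:smad}, $T$ steps of the Bregman proximal gradient (BPG) method have error at most $\ub D_h(x^\star,x^0)/T$, and relative strong convexity of $f$ makes the rate linear \cite{BBT,BDX,LFN}. These estimates involve neither the dimension nor any further property of the kernel.

Mukkamala, Fadili and Ochs \cite{MFO} replaced the linearization by a general \emph{model function} $f(\cdot\,;y)$, and \eqref{eq:smad} by the \emph{Model Approximation Property} (MAP)
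\begin{equation}\label{eq:map}
-\lb D_h(x,y)\le f(x)-f(x;y)\le \ub D_h(x,y).
\end{equation}
For example, if $f=\max_v F_v$ with smooth $F_v$, one can linearize every component. This gives the prox-linear model, which may exceed $f$ when some components are nonconvex. Their Model BPG algorithm repeatedly minimizes the model plus a Bregman proximal term. Under definability and regularity assumptions, and for limit points in the interior of $\operatorname{dom}h$, they prove that its iterates converge. They also obtain rates such as $\|x^k-x^\star\|\le G\rho^k$, with unspecified $G$ and $\rho$ \cite[Section 3.6]{MFO}.

Can these results be made explicit and dimension-free, as they are under \eqref{eq:smad}, at least when the objective and the models are convex? The standard argument gives
\begin{equation}\label{eq:lambda}
f(x^T)-f(x^\star)\le\lambda_T D_h(x^\star,x^0),\qquad
\lambda_T:=\frac{\lb}{1-(1+\lb/\ub)^{-T}} .
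\end{equation}
As $T$ grows, this bound decreases only to $\lb D_h(x^\star,x^0)$, which we call the \emph{floor}. There is good reason to expect a better bound. The proof of \eqref{eq:lambda} does not use the convexity of $f$, and for the Euclidean kernel convexity does remove the floor (Remark~\ref{rem:euclid}). We prove that for the entropy kernel no algorithm improves the constant $\lambda_T$ uniformly in the dimension.

\subsection{Contributions}

The kernel is the Boltzmann--Shannon entropy. Unless stated otherwise, $\ub,\lb>0$ and the models are convex.
\begin{itemize}
\item Let $\err_N(T)$ be the minimax expected error of randomized methods that make $T$ model queries. For $N\ge16$ and $T\ge1$ we prove (Corollary~\ref{cor:minimax})
\[
\lambda_T\log N-13(\ub+\lb)(T+1)\log\log N\le \err_N(T)\le\lambda_T\log N .
\]
So Model BPG with step size $1/\ub$ is optimal, including the constant, when $N\to\infty$ and $T=o(\log N/\log\log N)$.
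\item The hard objectives are finite maxima, and they are $\ub$-strongly convex relative to $h$. The method may see the values and gradients of all components. In the same range of $T$, its output is at distance at least $1-o(1)$ from the minimizer with probability tending to one (Theorem~\ref{thm:main}). If nonconvex models are admitted, as in \cite{MFO}, then in this range nothing improves on the guarantee of a \emph{single} step, to leading order (Corollary~\ref{cor:nonconvex}).
\item The range of $T$ is optimal up to the factor $\log\log N$. A restarted method reaches any fixed fraction of the floor with $O(\log N)$ queries (Corollary~\ref{cor:threshold}).
\item Standard methods meet the floor in small dimension when the starting point is prescribed. For Bregman span methods, $\lambda_T$ is sharp with $N=T+2$ (Theorem~\ref{thm:span}). For Model BPG, a linear objective with $N=3$ and a suitable model keep the error near the floor forever (Theorem~\ref{thm:lp}).
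\end{itemize}

\subsection{Related work}

\paragraph{Model functions.} Two-sided Taylor-like models were studied by Drusvyatskiy, Ioffe and Lewis \cite{DIL}, and with Bregman distances in \cite{OFB,MFO}. Davis, Drusvyatskiy and MacPhee \cite{DDM} let a model exceed the objective by a multiple of $D_h$ and bound a stationarity measure. Their rates in function value require models that underestimate the objective in expectation. Our result shows that, under \eqref{eq:map}, such a requirement cannot be replaced by convexity of the objective. The upper bound \eqref{eq:lambda} is a routine variant of known arguments, and we do not claim it as new. With $\lb=-\mu<0$ it is the formula of Lu, Freund and Nesterov \cite{LFN}.

\paragraph{Lower bounds.} The closest results concern \eqref{eq:smad}. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} prove the lower bound $(1-\eta)\ub D_h(x^\star,x^0)/(2T+1)$, for any $\eta\in(0,1)$. It applies to span methods and uses a kernel built together with the objective. Aguirre and Ostrovskii \cite{AO} prove the bound $\ub/(4(T+1))$ for the entropy and all deterministic first-order methods, when $N\ge 8(T+1)^2+T$. Both results also apply under \eqref{eq:map}, but they do not involve $\lb$ and they tend to zero with $T$.

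Like these works, we use a chain of pieces that can only be discovered in order, an idea of Nemirovski and Yudin \cite{NY}. Our treatment of randomized methods follows the pattern of \cite{WS,CDHS}. The new ingredient is a family of additional components that leave the objective unchanged. At the query points, their linearizations cannot be told apart from those of the pieces not yet discovered.

\paragraph{Behavior at the boundary.} Chen, Li and So \cite{CLS} show that Bregman methods can stay near a non-stationary boundary point for any prescribed finite time. Positive results on convergence at the boundary are given in \cite{CFS}. In Theorem~\ref{thm:lp}, an open set of starting points is attracted to a non-stationary point permanently.

\subsection{Preliminaries and notations}

Let $\Do$ be the set of points of $\Delta$ with positive entries, and let $e_j$ be the vertices of $\Delta$. Subscripts on points denote coordinates and superscripts denote iterations. The kernel is $h(x)=\sum_j x_j\log x_j$. For a function $\psi$ that is differentiable at $y$, put $D_\psi(x,y):=\psi(x)-\psi(y)-\scal{\nabla\psi(y)}{x-y}$. Thus
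\[
D_h(x,y)=\sum_j x_j\log\frac{x_j}{y_j}\le\max_j\log\frac1{y_j}\qquad(x\in\Delta,\ y\in\Do).
\]
A function $f$ is $\mu$-strongly convex relative to $h$ if $f-\mu h$ is convex. We use the following standard fact.

\begin{lemma}[{Three point inequality, \cite[Lemma 3.2]{CT}, \cite[Lemma 2.1]{DDM}}]\label{lem:three}
Let $\psi:\Delta\to\R$ be continuous and convex, let $z\in\Do$ and let $c>0$. Then $\psi+cD_h(\cdot,z)$ has a unique minimizer $z^+$ on $\Delta$. It lies in $\Do$, and
\[
\psi(z^+)+cD_h(z^+,z)\le\psi(x)+cD_h(x,z)-cD_h(x,z^+)\qquad\text{for all }x\in\Delta .
\]
\end{lemma}

\section{Problem setting and the guarantee of Model BPG}

Fix $\ub,\lb>0$ and write
\[
\Lambda:=\ub+\lb,\qquad q:=\ub/\Lambda,\qquad\text{so that}\qquad
\lambda_T=\frac{\lb}{1-q^T}=\frac{\Lambda}{1+q+\dots+q^{T-1}} .
\]
For $T\ge1$ we have $\lb<\lambda_T\le\lb+\ub/T\le\Lambda$, by Bernoulli's inequality.

\begin{assumption}\label{ass:main}
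The objective $f$ and the models $f(\cdot\,;y)$, $y\in\Do$, are continuous convex functions on $\Delta$. They satisfy \eqref{eq:map} for all $x\in\Delta$ and $y\in\Do$.
\end{assumption}

\begin{definition}[Methods and minimax error]\label{def:method}
A \emph{method with $T$ queries} chooses points $y^1,\dots,y^T\in\Do$ in turn. After choosing $y^k$, it receives the entire function $f(\cdot\,;y^k)$. It then outputs $\hat x\in\Delta$. Each choice may depend arbitrarily on $N,T,\ub,\lb$, the earlier answers and a random seed. We set
\[
\err_N(T):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\big[f(\hat x)-\min_\Delta f\big],
\]
where the supremum runs over all objectives and models satisfying Assumption~\ref{ass:main}.
\end{definition}

Our hard instances have the composite form of \cite[Section 4.2]{MFO}, with the maximum as outer function.

\begin{definition}[Finite-max instance]\label{def:max}
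Let finitely many functions $F_v$ be continuous on $\R^N_+$ and $\mathcal C^2$ on its interior, with
\begin{equation}\label{eq:comp}
-\lb D_h(x,y)\le D_{F_v}(x,y)\le\ub D_h(x,y)\qquad(x\in\Delta,\ y\in\Do).
\end{equation}
If $f:=\max_vF_v$ is convex on $\Delta$, we call it a \emph{finite-max instance}. Its model is the prox-linear model
\[
f(x;y):=\max_v\big\{F_v(y)+\scal{\nabla F_v(y)}{x-y}\big\}.
\]
\end{definition}

By \eqref{eq:comp}, the linearization of $F_v$ at $y$ lies between $F_v-\ub D_h(\cdot,y)$ and $F_v+\lb D_h(\cdot,y)$. Taking the maximum over $v$ shows that finite-max instances satisfy Assumption~\ref{ass:main}.

\begin{algo}[Model BPG \cite{MFO}]
Given $x^0\in\Do$ and step sizes $\tau_k>0$, compute
\[
x^{k+1}=\argmin_{x\in\Delta}\Big\{f(x;x^k)+\frac1{\tau_k}D_h(x,x^k)\Big\},\qquad k=0,1,\dots
\]
\end{algo}

In \cite{MFO} the step sizes are strictly smaller than $1/\ub$. We allow the endpoint. A smaller constant step size $\tau$ is covered by replacing $\ub$ with $1/\tau$.

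\begin{proposition}[Upper bound]\label{prop:upper}
Under Assumption~\ref{ass:main}, Model BPG with $\tau_k=1/\ub$ satisfies $f(x^T)-f(x)\le\lambda_TD_h(x,x^0)$ for all $x\in\Delta$ and $T\ge1$. This remains true if $f$ is not convex.
\end{proposition}

\begin{proof}
Apply the upper bound in \eqref{eq:map}, then Lemma~\ref{lem:three}, then the lower bound in \eqref{eq:map}:
\begin{align*}
f(x^{k+1})&\le f(x^{k+1};x^k)+\ub D_h(x^{k+1},x^k)\\
&\le f(x;x^k)+\ub D_h(x,x^k)-\ub D_h(x,x^{k+1})\\
&\le f(x)+\Lambda\big(D_h(x,x^k)-qD_h(x,x^{k+1})\big).
\end{align*}
The choice $x=x^k$ shows that $f(x^k)$ is nonincreasing. Multiplying by $q^k$ and summing over $k<T$ therefore gives $(f(x^T)-f(x))\sum_{k<T}q^k\le\Lambda D_h(x,x^0)$.
\end{proof}

\begin{remark}\label{rem:euclid}
Suppose for a moment that the kernel is $\frac12\|\cdot\|^2$. The same proof gives $f(x^{k+1})\le f(x)+\frac\Lambda2\|x-x^k\|^2$. Take $x=(1-t)x^k+tx^\star$, where $x^\star$ is a minimizer. For convex $f$ on $\Delta$, the errors $a_k:=f(x^k)-f(x^\star)$ then satisfy $a_{k+1}\le(1-t)a_k+\Lambda t^2$. With $t=2/(k+2)$, induction yields $a_T\le4\Lambda/(T+2)$. So there is no floor in the Euclidean case.
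\end{remark}

\section{Lower complexity bound}

The analysis has five parts.
\begin{itemize}
\item \textbf{Truncated entropies.} In Section~\ref{ssec:entropy}, we build convex functions that vanish at uninformed query points. Their total curvature is at most that of $h$.
\item \textbf{Redundant components.} In Section~\ref{ssec:objective}, we define the objective, which is an entropy term plus a maximum of $T+1$ linear pieces. Subtracting the truncated entropies pushes certain other linear functions below this maximum.
\item \textbf{Hiding the chain.} In Section~\ref{ssec:hide}, we place the true pieces on a random path in a tree and a redundant component at every other node. With high probability, each query uncovers at most one more edge of the path.
\item \textbf{Optimality.} In Section~\ref{ssec:opt}, we deduce the lower bound.
\item \textbf{Passing the floor.} In Section~\ref{ssec:pass}, we show that its range of validity is nearly optimal.
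\end{itemize}

\subsection{Truncated entropies}\label{ssec:entropy}

Fix $T\ge1$ and two parameters $d>0$ and $0<\gamma\le1/(1+2d)$. Define
\[
\eps:=\lambda_Td,\qquad d_l:=\frac\eps\Lambda\,q^{T-l}\quad(0\le l\le T),\qquad d_{T+1}:=0 .
\]
Summing geometric series and using $\lb=(1-q)\Lambda$, we obtain
\begin{equation}\label{eq:weights}
\sum_{l=1}^Td_l=d,\qquad \Lambda d_i+\lb\sum_{l=i+1}^Td_l=\eps\quad(0\le i\le T).
\end{equation}
For $1\le l\le T+1$, let $\theta_l:=\gamma e^{-d_l-3}$ and
\[
\varphi_l(r):=\begin{cases}0,&r\le\theta_l,\\ (r+\theta_l)\log(r/\theta_l)-2(r-\theta_l),&r\ge\theta_l.\end{cases}
\]
The function $\varphi_l$ is $\mathcal C^2$, with $\varphi_l''(r)=(r-\theta_l)/r^2$ for $r\ge\theta_l$. On that range we also have $\varphi_l(r)\ge r(\log(r/\theta_l)-2)$. Hence
\begin{equation}\label{eq:phi}
\varphi_l\ge0,\qquad 0\le\varphi_l''(r)\le\frac1r\quad(r>0),\qquad \varphi_l(r)\ge(d_l+1)r\quad(r\ge\gamma).
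\end{equation}

Let $S_0\supsetneq S_1\supsetneq\dots\supsetneq S_{T+1}\neq\emptyset$ be sets of coordinates, where $S_0$ contains all coordinates. For $x\in\R^N_+$, put $t_l(x):=\sum_{j\in S_l}x_j$ and
\[
P_0:=(d_0+1)t_0,\qquad P_l:=t_{l-1}\,\varphi_l(t_l/t_{l-1})\quad(1\le l\le T),
\]
with $P_l=0$ where $t_{l-1}=0$. These functions are nonnegative and continuous on $\R^N_+$, and $\mathcal C^2$ on its interior.

\begin{lemma}[Total curvature]\label{lem:curv}
For $x\in\Delta$ and $y\in\Do$, we have $D_{P_l}(x,y)\ge0$ for all $l$, and $\sum_{l=0}^TD_{P_l}(x,y)\le D_h(x,y)$.
\end{lemma}

\begin{proof}
The function $P_0$ is linear, so $D_{P_0}=0$. For $l\ge1$, write $r_l:=t_l/t_{l-1}$ and $s:=r_l(y)\in(0,1)$. The linearization of $P_l$ at $y$ is $\varphi_l'(s)t_l+(\varphi_l(s)-s\varphi_l'(s))t_{l-1}$. Hence
\[
D_{P_l}(x,y)=t_{l-1}(x)\,D_{\varphi_l}\big(r_l(x),r_l(y)\big)\ge0,
\]
where the product is read as $0$ if $t_{l-1}(x)=0$. By \eqref{eq:phi}, $\varphi_l''(r)$ is at most the second derivative $1/(r(1-r))$ of $r\log r+(1-r)\log(1-r)$ on $(0,1)$. Therefore
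\[
D_{\varphi_l}(r,s)\le\mathrm{kl}(r,s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}\qquad(0\le r\le1).
\]
By the chain rule for relative entropy, $\sum_{l=1}^Tt_{l-1}(x)\,\mathrm{kl}(r_l(x),r_l(y))$ is the relative entropy of the distributions that $x$ and $y$ induce on the partition $S_0\setminus S_1,\dots,S_{T-1}\setminus S_T,S_T$. By the log-sum inequality, this is at most $D_h(x,y)$.
\end{proof}

\begin{definition}
Let $1\le k\le T+1$. A point $x\in\Delta$ is \emph{$k$-blind} if $t_l(x)\le\theta_lt_{l-1}(x)$ for all $k\le l\le T+1$.
\end{definition}

At a $k$-blind point of $\Do$, the values and gradients of $P_k,\dots,P_T$ vanish. In particular, if $u\in\Do$ is $1$-blind, then Lemma~\ref{lem:curv} gives
\begin{equation}\label{eq:Psum}
\sum_{l=1}^TP_l(x)\le D_h(x,u)\qquad(x\in\Delta).
\end{equation}

\subsection{The objective and its redundant components}\label{ssec:objective}

Fix a $1$-blind point $u\in\Do$. For $1\le m\le T+1$ and $0\le i\le T$, define
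\begin{align*}
K_m&:=\eps+\ub\sum_{l=m}^Td_l,\\
E_m&:=-\ub\sum_{l=1}^{m-1}d_lt_l+\Lambda t_{m-1}-K_mt_m,\\
Z_i&:=-\ub\sum_{l=1}^{i}d_lt_l+\Lambda t_i-\Lambda\sum_{l=i}^TP_l .
\end{align*}
The objective is
\begin{equation}\label{eq:f}
f:=\ub D_h(\cdot,u)+\max_{1\le m\le T+1}E_m .
\end{equation}
Each $E_m$ is linear, so $f$ is $\ub$-strongly convex relative to $h$. By Lemma~\ref{lem:three}, it has a unique minimizer $x^\star$, which lies in $\Do$. The next lemma is the core of the construction.

\begin{lemma}\label{lem:core}
The following assertions hold.
\begin{enumerate}
\item[(i)] $Z_i\le\max_mE_m$ on $\Delta$ for every $0\le i\le T$.
\item[(ii)] $f(x)\ge-\eps\,t_{T+1}(x)$ for all $x\in\Delta$, and $f(x)\ge0$ if $x$ is $(T+1)$-blind.
\item[(iii)] $f(e_j)=-\eps+\Lambda+\ub\big(\log(1/u_j)-d\big)$ for $j\in S_{T+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in\Delta$ and omit it from the notation. Let $m$ be the first index $l\in\{1,\dots,T\}$ with $t_l\le\gamma t_{l-1}$, and let $m=T+1$ if there is none. By \eqref{eq:phi} and the definition of $P_0$,
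\begin{equation}\label{eq:on}
P_l\ge(d_l+1)t_l\qquad(0\le l<m).
\end{equation}
Put $W:=\Lambda t_{m-1}-K_mt_m$. Since $K_m\le2\Lambda d$, we have $(\Lambda+K_m)\gamma\le\Lambda$. Thus
\begin{equation}\label{eq:W}
W\ge\Lambda t_m\ge0\qquad\text{whenever }t_m\le\gamma t_{m-1}.
\end{equation}
This applies if $m\le T$. If $m=T+1$, then $K_m=\eps$ and $W\ge-\eps t_{T+1}$.

(i) We show that $Z_i\le E_m$. If $i\ge m$, then $m\le T$ and $t_i\le t_m$. So \eqref{eq:W} gives
\[
Z_i\le-\ub\sum_{l=1}^{m-1}d_lt_l+\Lambda t_m\le E_m .
\]
If $i<m$, then \eqref{eq:on} gives
\begin{align*}
E_m-Z_i&=-\ub\sum_{l=i+1}^{m-1}d_lt_l+W-\Lambda t_i+\Lambda\sum_{l=i}^TP_l\\
&\ge\Lambda d_it_i+\lb\sum_{l=i+1}^{m-1}d_lt_l+W .
\end{align*}
For $m\le T$, all three terms are nonnegative. For $m=T+1$, the first two add up to at least $\eps t_T$ by \eqref{eq:weights}, while $W\ge-\eps t_{T+1}\ge-\eps t_T$.

(ii) By \eqref{eq:on} and \eqref{eq:Psum}, $\sum_{l=1}^{m-1}d_lt_l\le D_h(x,u)$. Hence $f(x)\ge\ub D_h(x,u)+E_m\ge W\ge-\eps t_{T+1}$. If $x$ is $(T+1)$-blind, then \eqref{eq:W} also applies for $m=T+1$, because $\theta_{T+1}\le\gamma$. In that case $f(x)\ge W\ge0$.

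(iii) At $e_j$, every $t_l$ equals $1$. So every $E_m$ equals $\Lambda-\eps-\ub d$, and $D_h(e_j,u)=\log(1/u_j)$.
\end{proof}

\subsection{Hiding the chain}\label{ssec:hide}

Let $R:=\log N$, and assume that
\begin{equation}\label{eq:range}
N\ge16,\qquad T\ge1,\qquad 13(T+1)\log R\le R .
\end{equation}
Then $\log R>1$, so $R\ge26$, and in turn $R\ge26\log26>2e^3$. Also $T+1\le R$. We choose
\[
d:=R-6(T+1)\log R\ge R/2,\qquad\gamma:=R^{-2},\qquad B_l:=\lceil R^3/\theta_l\rceil\quad(1\le l\le T+1).
\]
The requirement $\gamma\le1/(1+2d)$ holds. Moreover, $2\le B_l\le2e^3R^5e^{d_l}\le R^6e^{d_l}$. Hence $\prod_lB_l\le R^{6(T+1)}e^d=N$.

A \emph{word} of length $m\in\{1,\dots,T+1\}$ is a sequence $v=(v_1,\dots,v_m)$ with $v_l\in\{1,\dots,B_l\}$. Its prefix of length $l$ is denoted by $v|l$. Label $\prod_lB_l$ of the $N$ coordinates by the words of length $T+1$. Let $x(v)$ be the sum of the coordinates of $x$ whose label begins with $v$, and let $x(v|0)$ be the sum of all $N$ coordinates. To a word $v$ of length $m$ we attach the linear function
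\[
\ell_v(x):=-\ub\sum_{l=1}^{m-1}d_l\,x(v|l)+\Lambda\,x\big(v|(m-1)\big)-K_m\,x(v).
\]

The instances are indexed by a hidden word $\omega$ of length $T+1$. For $l\ge1$, let $S_l$ be the set of coordinates whose label begins with $\omega|l$. Thus $t_l(x)=x(\omega|l)$ and $S_{T+1}=\{\omega\}$. Let $u$ be the uniform distribution. It is $1$-blind, since $t_l(u)/t_{l-1}(u)\le1/B_l\le\theta_l$.

For a word $v$ of length $m$ and $0\le l\le T$, put $\sigma_l(v):=1$ if $v_j\ne\omega_j$ for some $j\le\min\{l+1,m\}$, and $\sigma_l(v):=0$ otherwise. The components are
\begin{equation}\label{eq:F}
F_v:=\ub D_h(\cdot,u)+\ell_v-\Lambda\sum_{l=0}^T\sigma_l(v)P_l .
\end{equation}
There are at most $2N$ of them.

\begin{lemma}\label{lem:instance}
The functions \eqref{eq:F} form a finite-max instance whose objective is \eqref{eq:f}.
\end{lemma}

\begin{proof}
We have $D_{F_v}=\ub D_h-\Lambda\sum_l\sigma_l(v)D_{P_l}$, so Lemma~\ref{lem:curv} gives \eqref{eq:comp}.

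If $v=\omega|m$, then $F_v=\ub D_h(\cdot,u)+E_m$. Now let $v$ be any other word, of length $m$, and let $i<m$ be the length of the longest common prefix of $v$ and $\omega$. Then $\sigma_l(v)=1$ exactly for $l\ge i$. Moreover, $x(v|l)=t_l(x)$ for $l\le i$, and $x(v|(m-1))\le t_i(x)$. Dropping the remaining nonpositive terms of $\ell_v$ gives
\[
\ell_v\le-\ub\sum_{l=1}^id_lt_l+\Lambda t_i\quad\text{on }\Delta .
\]
Therefore $F_v\le\ub D_h(\cdot,u)+Z_i\le f$, by Lemma~\ref{lem:core}(i).
\end{proof}

We allow the method more information than the model. The \emph{Jacobian oracle} answers a query $y$ with the labeled list $(F_v(y),\nabla F_v(y))_v$, which determines $f(\cdot\,;y)$.

\begin{lemma}[One level per query]\label{lem:hide}
Under \eqref{eq:range}, for every method with $T$ queries to the Jacobian oracle there is a word $\omega$ for which the output is $(T+1)$-blind with probability at least $1-1/R$.
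\end{lemma}

\begin{proof}
Let $F_v^{(k)}$ be defined by \eqref{eq:F} with the sum restricted to $l\le k-1$. It depends on $\omega$ only through $\omega_1,\dots,\omega_k$. At a $k$-blind point of $\Do$, it has the same value and gradient as $F_v$.

Fix the seed and draw $\omega$ uniformly. Consider the auxiliary run in which the $k$-th query is answered using the functions $F_v^{(k)}$. If necessary, extend the method arbitrarily to lists of answers that no instance produces. Let $y^1,\dots,y^T$ be the queries of this run and let $y^{T+1}$ be its output. By induction, $y^k$ depends only on $\omega_1,\dots,\omega_{k-1}$.

Let $1\le k\le l\le T+1$, and condition on $\omega_1,\dots,\omega_{l-1}$. Then $y^k$ is fixed and $\omega_l$ is uniform. Among the $B_l$ one-letter extensions $v$ of $\omega|(l-1)$, at most $1/\theta_l$ satisfy $y^k(v)>\theta_l\,t_{l-1}(y^k)$. Hence
\[
\mathbb P\big[t_l(y^k)>\theta_lt_{l-1}(y^k)\big]\le\frac1{\theta_lB_l}\le R^{-3}.
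\]
There are at most $(T+1)^2\le R^2$ pairs $(k,l)$. So with probability at least $1-1/R$, the point $y^k$ is $k$-blind for every $k\le T+1$. On this event all auxiliary answers are true answers, and the true run coincides with the auxiliary run. Averaging over the seed, we find a fixed $\omega$ with the stated property.
\end{proof}

\subsection{Optimality of Model BPG}\label{ssec:opt}

\begin{theorem}[Lower bound]\label{thm:main}
Let $\ub,\lb>0$, $N\ge16$ and $T\ge1$, and assume that
\[
\delta:=13\Lambda(T+1)\frac{\log\log N}{\log N}\le\Lambda .
\]
For every randomized method with $T$ queries to the Jacobian oracle, there is a finite-max instance with at most $2N$ components and the following properties.
\begin{enumerate}
\item[(i)] The objective $f$ is $\ub$-strongly convex relative to $h$. Its unique minimizer $x^\star$ lies in $\Do$.
\item[(ii)] With probability at least $1-1/\log N$,
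\[
f(\hat x)-f(x^\star)\ge(\lambda_T-\delta)\log N\qquad\text{and}\qquad\|\hat x-x^\star\|_\infty\ge1-\delta/\lb .
\]
\item[(iii)] $\mathbb E[f(\hat x)-f(x^\star)]\ge(\lambda_T-\delta)\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses give \eqref{eq:range}. Take the word $\omega$ from Lemma~\ref{lem:hide} and the instance from Lemma~\ref{lem:instance}. Assertion (i) was noted after \eqref{eq:f}. Put $A:=(T+1)\log R\ge3$, so that $R-d=6A$ and $\delta R=13\Lambda A$.

Suppose that $\hat x$ is $(T+1)$-blind. Lemma~\ref{lem:core}(ii) and (iii) give
\[
f(\hat x)-f(x^\star)\ge-f(e_\omega)=\lambda_TR-6(\lambda_T+\ub)A-\Lambda\ge\Gamma,
\qquad \Gamma:=\lambda_TR-12\Lambda A-\Lambda .
\]
We have $\Gamma-\Lambda\ge(\lambda_T-\delta)R$, which proves the first bound in (ii). The error is always nonnegative and $\Gamma\le\Lambda R$. So its expectation is at least $(1-1/R)\max\{\Gamma,0\}\ge\Gamma-\Lambda$, which proves (iii).

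It remains to bound the distance. By Lemma~\ref{lem:core} again,
\[
-\eps x^\star_\omega\le f(x^\star)\le f(e_\omega)\le-\eps+\Lambda(1+6A).
\]
Since $\eps=\lambda_Td\ge\lb R/2$, we get $x^\star_\omega\ge1-\Lambda(2+12A)/(\lb R)$. A $(T+1)$-blind output has $\hat x_\omega\le\theta_{T+1}\le R^{-2}\le\Lambda/(\lb R)$. Hence
\[
x^\star_\omega-\hat x_\omega\ge1-\frac{\Lambda(3+12A)}{\lb R}\ge1-\frac\delta\lb .\qedhere
\]
\end{proof}

\begin{corollary}[Minimax error]\label{cor:minimax}
For $\ub,\lb>0$, $N\ge16$ and $T\ge1$,
\[
\lambda_T\log N-13\Lambda(T+1)\log\log N\le\err_N(T)\le\lambda_T\log N .
\]
In particular, $\err_N(T)/\log N\to\lambda_T$ as $N\to\infty$, for every fixed $T$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} with uniform $x^0$. The lower bound is Theorem~\ref{thm:main}(iii) if $\delta\le\Lambda$, and it is negative otherwise.
\end{proof}

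\begin{remark}[Constants in linear rates]
Suppose that Model BPG, started at the uniform distribution, satisfies $\|x^k-x^\star\|\le G\rho^k$ on all instances of Theorem~\ref{thm:main} in dimension $N$. For large $N$, take the largest $T$ with $\delta\le\lb/2$. Then $G\rho^T\ge1/2$, and $T$ is of order $\log N/\log\log N$. So if $\rho\in(0,1)$ is independent of $N$, then $G\ge N^{c/\log\log N}$ for some $c=c(\rho,\ub,\lb)>0$. This is almost exponential in the Bregman radius, although the objectives are relatively strongly convex.
\end{remark}

The framework of \cite{MFO} also admits nonconvex models. For these the floor is higher, and it is present even when $\lb=0$.

\begin{corollary}[Nonconvex models]\label{cor:nonconvex}
Let $\ub>0$, $\lb\ge0$ and $\Lambda=\ub+\lb$. Define $\err'_N(T)$ like $\err_N(T)$, with convex objectives, but with continuous models that need not be convex. For $N\ge16$ and $T\ge1$,
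\[
\Lambda\log N-13\Lambda(T+1)\log\log N\le\err'_N(T)\le\Lambda\log N .
\]
One step of Model BPG achieves the upper bound.
\end{corollary}

\begin{proof}
Let $u$ be uniform. By \eqref{eq:map}, any minimizer $x^1$ of $f(\cdot\,;u)+\ub D_h(\cdot,u)$ satisfies $f(x^1)\le f(x)+\Lambda D_h(x,u)$ for all $x\in\Delta$.

For the lower bound, let $0<\eta<\ub$. Take any instance satisfying Assumption~\ref{ass:main} with upper constant $\eta$ and lower constant $\Lambda-\eta$. Subtract $(\ub-\eta)D_h(\cdot,y)$ from its model at $y$. The new models satisfy \eqref{eq:map} with constants $\ub$ and $\lb$, and they carry the same information. Corollary~\ref{cor:minimax} gives $\err'_N(T)\ge(\Lambda-\eta)\log N-13\Lambda(T+1)\log\log N$. Now let $\eta\to0$.
\end{proof}

\subsection{The number of queries needed to pass the floor}\label{ssec:pass}

Theorem~\ref{thm:main} uses a dimension that is exponential in $T\log T$. For unrestricted methods, a dimension exponential in $T$ is unavoidable, as the next result shows.

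\begin{proposition}[Restarted Model BPG]\label{prop:restart}
Under Assumption~\ref{ass:main}, for all integers $N\ge2$ and $n\ge1$, there is a deterministic method with $n\lceil3\log_2(Nn)\rceil$ queries whose error is at most $2\Lambda(\log N+2)/n$.
\end{proposition}

The proof is given in Appendix~\ref{app:restart}.

\begin{corollary}\label{cor:threshold}
Fix $\ub,\lb>0$ and $a\in(0,1)$. Let $T_N$ be the least $T\ge1$ with $\err_N(T)\le a\lb\log N$. There are $c_1,c_2>0$, depending only on $a,\ub,\lb$, such that for all large $N$
\[
c_1\frac{\log N}{\log\log N}\le T_N\le c_2\log N .
\]
\end{corollary}

\begin{proof}
Corollary~\ref{cor:minimax} and $\lambda_T>\lb$ give $13\Lambda(T_N+1)\log\log N\ge(1-a)\lb\log N$. For the upper bound, use Proposition~\ref{prop:restart} with $n=\lceil4\Lambda/(a\lb)\rceil$.
\end{proof}

For $a>1$, in contrast, Proposition~\ref{prop:upper} reaches the accuracy $a\lb\log N$ with a number of queries independent of $N$.

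\section{Examples in small dimension}

The method of Proposition~\ref{prop:restart} deliberately pulls its iterates away from the boundary. Methods without such a safeguard meet the floor in small dimension.

\subsection{Span methods in dimension $T+2$}

The following class is a model-based analogue of the class considered in \cite{DTAB}.

\begin{definition}[Bregman span method]
A \emph{Bregman span method} keeps a list of points of $\Do$, which initially contains only a prescribed point $x^0$. It performs finitely many of the following operations and then outputs a listed point.
\begin{enumerate}
\item[(a)] Query the model at a listed point.
\item[(b)] Given listed points $z^i$ and reals $\alpha_i$ with $\sum_i\alpha_i=1$, add the point $\sum_i\alpha_iz^i$ if it lies in $\Do$, or add the point of $\Do$ whose coordinates are proportional to $\prod_i(z^i_j)^{\alpha_i}$.
\item[(c)] Add the minimizer on $\Delta$ of $\Psi\big(f(\cdot\,;y^1),\dots,f(\cdot\,;y^k)\big)+D_h(\cdot,z)$. Here $z$ is listed, $y^1,\dots,y^k$ are the queries so far, and $\Psi:\R^k\to\R$ is convex and nondecreasing in each argument.
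\end{enumerate}
The operations and their parameters may be chosen with full knowledge of the instance.
\end{definition}

This class contains Model BPG with arbitrary step sizes. It also allows line searches, extrapolation in primal or mirror coordinates, and steps on averages or maxima of past models.

\begin{theorem}\label{thm:span}
Let $\ub,\lb>0$, $T\ge1$, $N=T+2$ and $0<\eta<\lambda_T$. There are a point $x^0\in\Do$ and a finite-max instance with $2T+2$ components, whose objective is $\ub$-strongly convex relative to $h$, such that every Bregman span method with at most $T$ queries satisfies
\[
f(\hat x)-\min_\Delta f\ge(\lambda_T-\eta)\max_{x\in\Delta}D_h(x,x^0).
\]
\end{theorem}

\begin{proof}
Number the coordinates $0,\dots,T+1$ and let $S_l:=\{l,\dots,T+1\}$. Take $d>0$ and $\gamma:=1/(1+2d)$. Define $x^0=u$ by $t_l(u)=\theta_1\cdots\theta_l$. This point is $1$-blind. As components, take the functions $\ub D_h(\cdot,u)+E_m$ and $\ub D_h(\cdot,u)+Z_i$. By Lemma~\ref{lem:curv} and Lemma~\ref{lem:core}(i), they form a finite-max instance with objective \eqref{eq:f}.

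Let $V_k$ be the set of $x\in\Do$ for which $x_j/u_j$ is constant over $j\in S_k$. Then $u\in V_0\subset V_1\subset\dots\subset V_T$, and every point of $V_{k-1}$ is $k$-blind.

Let $1\le k\le T$ and $y\in V_{k-1}$. We claim that on $\Delta$ the model $f(\cdot\,;y)$ is a function of $t_1,\dots,t_k$ only. The linearization of $D_h(\cdot,u)$ at $y$ is $\sum_jx_j\log(y_j/u_j)$, which has this property. The linearizations of $P_k,\dots,P_T$ at $y$ vanish. So for $i\ge k$, the linearization of $Z_i$ is $-\ub\sum_{l=1}^id_lt_l+\Lambda t_i$. The one with $i=k$ dominates those with $i>k$, and it dominates $E_m$ for $m>k$. What remains are the functions $E_m$ with $m\le k$ and the linearizations of $Z_i$ with $i\le k$. These involve only $t_0=1$ and $t_1,\dots,t_k$, which proves the claim.

We now show by induction that after $k$ queries all listed points lie in $V_k$. Operation (b) preserves $V_k$. In operation (c), all available models depend only on $t_1,\dots,t_k$. Given $x\in\Delta$, redistribute the mass $t_k(x)$ over $S_k$ in proportion to $z$. This leaves the models unchanged and, by the log-sum inequality, does not increase $D_h(x,z)$. Hence the unique minimizer is proportional to $z$ on $S_k$, and so it lies in $V_k$.

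The output thus lies in $V_T$ and is $(T+1)$-blind. Since $\theta_l\le1/2$, the smallest coordinate of $u$ is $u_{T+1}$. Therefore
\[
R_0:=\max_{x\in\Delta}D_h(x,u)=\log(1/u_{T+1})=d+(T+1)\big(3+\log(1+2d)\big).
\]
By Lemma~\ref{lem:core}(ii) and (iii), the error is at least $\lambda_Td-\Lambda-\ub(R_0-d)$. The ratio of this quantity to $R_0$ tends to $\lambda_T$ as $d\to\infty$.
\end{proof}

\subsection{A linear program in three variables}

The instances so far depend on $T$. For Model BPG, a single instance can maintain the floor forever.

\begin{theorem}\label{thm:lp}
Let $\ub,\lb,\underline\tau>0$, $0<\eta<\lb$ and $N=3$. There are a linear objective $f$ with a unique minimizer $x^\star$, models satisfying Assumption~\ref{ass:main}, and a nonempty relatively open set $U_0\subset\Do$ with the following property. For every $x^0\in U_0$ and all step sizes $\tau_k\ge\underline\tau$, Model BPG converges linearly to the vertex $e_3$, and
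\[
f(e_3)-f(x^\star)\ge(\lb-\eta)D_h(x^\star,x^0)>0 .
\]
\end{theorem}

\begin{proof}
Let $\kappa:=3/\underline\tau$ and $b>\kappa/\lb$. Define
\begin{gather*}
f(x):=(\kappa+\lb)x_1+(\kappa-\lb b)x_2,\qquad f(x;y):=f(x)+\lb\max\{0,\psi(x,y)\},\\
\psi(x,y):=-x_1+bx_2-\log\big(e^{-1}y_1+e^by_2+y_3\big).
\end{gather*}
If $\tilde y\in\Do$ is proportional to $(e^{-1}y_1,e^by_2,y_3)$, then $D_h(x,y)-\psi(x,y)=D_h(x,\tilde y)\ge0$. So Assumption~\ref{ass:main} holds. The unique minimizer is $x^\star=e_2$, and $f(e_3)-f(x^\star)=\lb b-\kappa$.

Let $U:=\{y\in\Do: y_3>1/2,\ 8e^by_2<y_1\}$, and take $y\in U$ and $\tau\ge\underline\tau$. The affine function $f+\lb\psi(\cdot,y)$ equals $\kappa(x_1+x_2)$ plus a constant. Its sum with $D_h(\cdot,y)/\tau$ is minimized at
\[
y^+=\frac{(sy_1,\,sy_2,\,y_3)}{s(y_1+y_2)+y_3},\qquad s:=e^{-\tau\kappa}\le\frac1{20}.
\]
Thus $y^+\in U$, and $y_j^+\le y_j/10$ for $j=1,2$. Using $\log t\le t-1$, we find
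\[
\psi(y^+,y)\ge-y_1^++(1-e^{-1})y_1-e^by_2\ge\Big(1-\frac1e-\frac1{10}-\frac18\Big)y_1>0 .
\]
So the model, which majorizes $f+\lb\psi(\cdot,y)$, agrees with it at $y^+$. Hence $y^+$ is the Model BPG update of $y$. It follows that the iterates converge linearly to $e_3$ from every point of $U$.

Finally, let $U_0:=\{y\in U:y_2>e^{-b}/40\}$. It contains the point with $y_1=1/4$ and $y_2=e^{-b}/36$. For $x^0\in U_0$ we have $0<D_h(e_2,x^0)<b+\log40$. Choose $b$ so large that $\lb b-\kappa\ge(\lb-\eta)(b+\log40)$.
\end{proof}

The limit $e_3$ is not a critical point of $(\mathcal P)$. This is consistent with \cite{MFO}, where limit points are assumed to be interior. It shows that the MAP property alone does not make boundary limits critical, even for linear programs.

\section{Conclusion}

For the entropy kernel on the simplex, convex objectives and convex models with $\ub,\lb>0$, the best dimension-free constant after $T$ queries is exactly $\lambda_T$, and Model BPG attains it. Convexity of the objective does not improve this constant, and neither does relative strong convexity with modulus $\ub$. The dimension-free rate of relatively smooth optimization therefore depends on the linearization being a minorant, and it does not extend to the MAP property. The number of queries needed to reach a fixed fraction of the floor is determined here only up to a factor $\log\log N$. We leave that gap open.

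\appendix

\section{Proof of Proposition~\ref{prop:restart}}\label{app:restart}

The method combines two familiar devices. Proximal subproblems are solved by a linearly convergent inner loop, as in \cite{LMH}, and each result is mixed with the uniform distribution, as in \cite{HW}.

Let $u$ be uniform, $c:=2\Lambda-\ub$, $J:=\lceil3\log_2(Nn)\rceil$ and $z^1:=u$. In stage $s=1,\dots,n$, set $w^0:=z^s$ and compute
\[
w^{j+1}:=\argmin_{x\in\Delta}\big\{f(x;w^j)+cD_h(x,z^s)+\ub D_h(x,w^j)\big\}\qquad(0\le j<J).
\]
Then put $\bar w^s:=w^J$ and $z^{s+1}:=(n\bar w^s+u)/(n+1)$. The output $\hat x$ is the average of $\bar w^1,\dots,\bar w^n$. This takes $nJ$ queries.

Fix a stage $s$. Let $\Phi:=f+cD_h(\cdot,z^s)$, and let $p\in\Do$ be its minimizer. On $\Delta$, the function $cD_h(\cdot,z^s)+\ub D_h(\cdot,w^j)$ equals $2\Lambda D_h(\cdot,\tilde z)$ plus a constant, where $\tilde z$ is a normalized weighted geometric mean of $z^s$ and $w^j$. So Lemma~\ref{lem:three} applies. Together with \eqref{eq:map}, it gives
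\[
0\le\Phi(w^{j+1})-\Phi(p)\le\Lambda D_h(p,w^j)-2\Lambda D_h(p,w^{j+1}).
\]
In particular, $D_h(p,w^j)$ is at least halved in each step. All entries of $z^s$ are at least $1/(2Nn)$, so $D_h(p,w^0)\le\log(2Nn)\le Nn$. By the choice of $J$,
\[
D_h(p,\bar w^s)\le(Nn)^{-2},\qquad\Phi(\bar w^s)-\Phi(p)\le2\Lambda(Nn)^{-2}.
\]
Pinsker's inequality yields $\|p-\bar w^s\|_\infty\le1/(Nn)$. Hence $p\le\bar w^s+u/n=(1+1/n)z^{s+1}$ entrywise. For a minimizer $x^\star$ of $f$, it follows that
\[
D_h(x^\star,z^{s+1})\le D_h(x^\star,p)+1/n .
\]
Since $f$ is convex, Lemma~\ref{lem:three} also gives $\Phi(p)\le f(x^\star)+cD_h(x^\star,z^s)-cD_h(x^\star,p)$. Combining these bounds with $f\le\Phi$, we obtain
\[
f(\bar w^s)-f(x^\star)\le c\big(D_h(x^\star,z^s)-D_h(x^\star,z^{s+1})\big)+\frac cn+\frac{2\Lambda}{(Nn)^2}.
\]
Now average over $s$. The convexity of $f$ and the bounds $c\le2\Lambda$ and $D_h(x^\star,u)\le\log N$ give $f(\hat x)-f(x^\star)\le2\Lambda(\log N+2)/n$. \qed

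\end{document}
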